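# The Round–Sample Trade-off in Locally Private Quantile Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much interaction is needed to estimate a quantile of a distribution on $\{1,\dots,B\}$ under $\epsilon$-local differential privacy. For accuracy $\alpha$, failure probability $\delta$ and $\epsilon\le1$, we prove that the optimal number of users for $r$ rounds is
$$\Theta\left(\frac{\log B+(\log B)^{2/(2r-1)}\log(1/\delta)}{\epsilon^2\alpha^2}\right),$$
with constants that do not depend on any parameter, including $r$. At constant confidence, two rounds are therefore as good as unlimited interaction. At failure probability $1/B$, the optimal sample size was known to be attainable with one round per user. We show that $\Theta(\log\log B)$ rounds are necessary and sufficient. In our protocols every user sends a single bit.

## 1 Introduction

Medians and other quantiles are standard summaries of salaries, waiting times and medical measurements. Under local differential privacy (LDP), each user randomizes such a value before the analyst sees it. The analyst benefits from adapting questions to earlier answers, but every round of adaptation means waiting for a new group of users to respond.

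Existing results describe the two ends of this trade-off. Aamand et al. (2025) estimate a quantile on $[B]=\{1,\dots,B\}$ with failure probability $1/B$ from $O(\log B/(\epsilon^2\alpha^2))$ users, and they prove that this is optimal. Their protocol spends one round on each user. For a single round they give an upper bound of order $\log^3B/(\epsilon^2\alpha^2)$. Under restrictions on $\epsilon$ and $\alpha$, they also give a lower bound of order $\log^2B/(\epsilon^2\alpha^2\log^4(1/\alpha))$, and they leave the gap open.

This paper determines the whole trade-off. Let $n_r$ be the least number of users with which an $r$-round protocol succeeds with probability $1-\delta$ on every distribution. We prove
$$n_r=\Theta\left(\frac{\log B+(\log B)^{2/(2r-1)}\log(1/\delta)}{\epsilon^2\alpha^2}\right).\tag{1}$$
We treat two regimes:

- **Few rounds.** The coefficient of $\log(1/\delta)$ is $\log^2B$ for one round, $\log^{2/3}B$ for two, $\log^{2/5}B$ for three, and so on. Two rounds match unlimited interaction exactly when $\log(1/\delta)=O(\log^{1/3}B)$.
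- **Many rounds.** The formula remains valid as $r$ grows, with no additional factor in $r$. For $\delta\le1/B$, matching unlimited interaction takes $\Theta(\log\log B)$ rounds.

Our protocols search for the *scale* at which the dyadic interval containing the quantile stops having appreciable mass. There are only $\log B$ scales, and all locations can be examined in parallel. The lower bound shows that this search over scales cannot be avoided.

Section 2 reviews earlier work and defines the problem. Section 3.1 gives the protocol for few rounds, and Section 3.2 gives the lower bound on the cost of confidence. Section 4.1 extends the protocol to many rounds, and Section 4.2 completes the proof of (1). Section 5 concludes. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Related Work

**Private Quantiles.** Gaboardi et al. (2019) estimate quantiles under LDP by binary search. The optimal protocol of Aamand et al. (2025), which is the work closest to ours, uses noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2024). Non-interactive protocols rely on the hierarchical mechanism (Cormode et al., 2019). A recent efficient version uses $O(\log^2B\,\log(B/\delta)/(\epsilon^2\alpha^2))$ users (Afzali et al., 2026). Edmonds et al. (2020) prove an $\Omega(\log^2B)$ non-interactive lower bound for estimating the whole distribution function. Liu et al. (2026) determine its integrated squared risk under smoothness assumptions. These results do not determine the dependence on the number of rounds.

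**Interaction in Local Privacy.** Joseph et al. (2019) compare models of interaction, and Gopi et al. (2020) trade rounds against samples in hypothesis selection. We work in the sequential model, where each user reports once.

**Techniques.** Our upper bound uses random-sign frequency estimates (Bassily and Smith, 2015) and trees of frequent prefixes (Bassily et al., 2017). Reducing a search over points to a search over prefix lengths is familiar from central privacy (Bun et al., 2015). Weighting a hypothesis by the number of answers that contradict it comes from searching with lies (Rivest et al., 1980), and our acceptance rule resembles the decoding of tree codes (Schulman, 1996).

Our lower bound combines the divergence bounds of Duchi et al. (2018) with a form of round elimination (Miltersen et al., 1998). Reference distributions that change between batches appear in fixed-budget bandit lower bounds (Komiyama et al., 2022). The digit shift in our construction is analogous to the dyadic shift of Petermichl (2000).

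### 2.2 Quantile Estimation

Users hold independent samples from an unknown distribution $P$ on $[B]$. Let $F(x)=P(\{1,\dots,x\})$ and $F(0)=0$. Throughout, we assume
$$B\ge16,\qquad 0<\epsilon\le1,\qquad 0<\delta\le1/4,\qquad \alpha>0,\qquad 4\alpha\le q\le1-4\alpha .$$
The goal is to output, with probability at least $1-\delta$, an *$\alpha$-approximate $q$-quantile*. This is a point $x$ with $F(x-1)\le q+\alpha$ and $F(x)\ge q-\alpha$.

Our protocols achieve slightly more. Let $x^*=\min\{x:F(x)\ge q\}$. Call $x$ *accurate* if $x=x^*$ or $|F(x)-q|\le\alpha$. Every accurate point is an approximate quantile. Since $F$ is monotone, the accurate points form an interval.

**Definition 2.1.** A partition of the domain into intervals, called cells, is *isolating* if the cell containing $x^*$ is a single point or has probability at most $\alpha$.

An isolating partition lets us shrink the domain. Later users replace their value by the index of its cell. If an index is accurate for the resulting distribution, then the right endpoint $x$ of that cell is accurate for $P$. Indeed, either $|F(x)-q|\le\alpha$, or the cell contains $x^*$. In the second case, $x=x^*$ or $q\le F(x)<q+\alpha$. Such reductions can therefore be composed with no loss of accuracy.

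### 2.3 Local Differential Privacy

An *$\epsilon$-randomizer* is a Markov kernel $R$ on $[B]$ such that $R(S\mid x)\le e^\epsilon R(S\mid x')$ for all inputs $x,x'$ and all measurable sets $S$ of messages.

**Definition 2.2.** An *$r$-round $\epsilon$-LDP protocol with $n$ users* has a public random seed. In each of at most $r$ rounds, it uses the seed and the earlier messages to choose a number of new users and an $\epsilon$-randomizer for each. It then receives their messages. It never uses more than $n$ users in total, and its output is a function of the seed and the messages.

#### 2.3.1 Frequency Queries

Let $\kappa=(e^\epsilon-1)/(e^\epsilon+1)$. The *Bernoulli mechanism* maps $z\in[-1,1]$ to a sign $Y$ with mean $\kappa z$. It is $\epsilon$-private because $(1+\kappa)/(1-\kappa)=e^\epsilon$ (Duchi et al., 2018; Ren et al., 2020). Comparing a mean with a threshold then amounts to comparing the privatized mean with a rescaled threshold, as in Barbara et al. (2025).

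A *query with $s$ users* on a family $A$ of disjoint sets works as follows. Draw independent uniform public signs $\sigma_i(v)$ for $i\in[s]$ and $v\in A$. User $i$ applies the Bernoulli mechanism to $\sigma_i(v)$ if her value lies in $v\in A$, and to $0$ if it lies in no member of $A$. From the messages $Y_i$ we compute
$$\hat p(v)=\frac1{\kappa s}\sum_{i=1}^s\sigma_i(v)Y_i .$$
Call this estimate *wrong* if $|\hat p(v)-P(v)|>\alpha/4$. Set $u=1/(\kappa\alpha)^2$, so that $u=\Theta(1/(\epsilon^2\alpha^2))$.

**Lemma 2.3.** *For a query with $s$ users:*

*(a) each error $\hat p(v)-P(v)$ is centered and sub-Gaussian with variance proxy $\alpha^2u/s$;*

*(b) any $h$ specified estimates are all wrong with probability at most $(2e^{-s/(128u)})^h$.*

The proof is in Appendix A. All our protocols consist of queries on disjoint groups of users. They are therefore $\epsilon$-LDP, and each user sends one bit.

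### 2.4 Preliminary Notation

We write $\log$ for the binary logarithm and set
$$L=\lceil\log B\rceil,\qquad \lambda=\ln(1/\delta),\qquad t=L^{2/(2r-1)} .$$
Equation (1) then reads $n_r=\Theta((L+t\lambda)u)$. All implicit constants are universal.

For the upper bounds, we pad the domain on the right with points of probability zero until its size is a power of two. Padding points are never accurate, since $q<1-\alpha$. The dyadic intervals of $[2^L]$ are the *nodes* of a binary tree, and $d(v)$ is the depth of node $v$. The nodes containing $x^*$ are $v_0\supset v_1\supset\dots\supset v_L=\{x^*\}$.

## 3 Few-Round Case

### 3.1 Algorithm for the Few-Round Case

We use $r-1$ rounds to shrink the domain and one round to solve the smaller problem.

The last round uses the hierarchical mechanism. For every depth $\ell\in[L]$, query the family of all nodes at that depth. Let $\hat F(x)$ be the sum of the estimates over the dyadic decomposition of $\{1,\dots,x\}$, with $\hat F(0)=0$ and $\hat F(2^L)=1$.

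**Lemma 3.1.** *On the domain $[2^L]$, each of the following can be achieved in one round with probability at least $1-\delta$:*

*(a) $\max_x|\hat F(x)-F(x)|\le L\alpha$, using $O((L+\lambda)u)$ users;*

*(b) finding an accurate point, using $O(L^2\lambda u)$ users.*

The proof is in Appendix B.

Algorithm 1 performs the reduction. It grows a set $T$ of nodes that is closed under taking ancestors. The aim is for $T$ to come close to the deepest node $v_\ell$ of mass above $\alpha$. A *frontier node* is a node outside $T$ whose parent is in $T$. Frontier nodes are disjoint.

Each frontier node $z$ has a weight $w_z(\ell)$ for every depth $\ell\in[d(z),L]$. This weight is halved for each earlier test that spoke against a heavy node at depth $\ell$ inside $z$. We write $w_z(I)$ for the total weight of a set $I$ of depths, and $\Phi_z=w_z([d(z),L])$.

> **Algorithm 1: Locally private domain reduction**
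>
> **Input:** domain $[2^L]$, and integers $\rho\ge1$, $m\ge6$ with $\rho m\le L$.
>
> 1. Set $g=\lceil L/(\rho m)\rceil$, $k=\lfloor L(6/m)^\rho\rfloor$, $\Delta=73L^32^g$ and $s=\lceil256u\ln(256\Delta\,\delta^{-1/\rho})\rceil$. Let $T$ contain only the root, and set all weights to $1$.
> 2. For rounds $j=1,\dots,\rho$:
>    - **Choose depths.** For each frontier node $z$, set $c_0(z)=d(z)-1$. If $j=1$, set $c_i(z)=ig$ for $1\le i\le L/g$. If $j\ge2$, set $c_i(z)=\min\{\ell:w_z([d(z),\ell])\ge i\Phi_z/m\}$ for $1\le i\le m-1$. Depths may repeat.
>    - **Test.** For each $i\ge1$, let $A_i$ consist of the nodes at depth $c_i(z)$ inside $z$, over all frontier nodes $z$. Query $A_i$ with $s$ new users. The *test* $(i,v)$, for $v\in A_i$, is *positive* if its estimate exceeds $\alpha/2$.
>    - **Accept.** The *chain* of $(i,v)$ is $(1,v^1),\dots,(i,v^i)$, where $v^h\in A_h$ contains $v$. Accept $(i,v)$ if every final segment of its chain is at least half positive. Add the accepted nodes and their ancestors to $T$.
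>    - **Reweight.** Each frontier node $z'$ now lies in a unique old frontier node $z$, possibly $z'$ itself. Set $w_{z'}(\ell)=w_z(\ell)\,2^{-\#\{i\ge1\,:\,d(z')\le c_i(z)\le\ell\}}$.
> 3. During round 1, also compute $\hat F$ from Lemma 3.1(a), with separate users and failure probability $\delta/2$. Let $x_-$ be the last point with $\hat F<q-L\alpha$, or $0$ if there is none. Let $x_+$ be the first point with $\hat F\ge q+L\alpha$, or $2^L$ if there is none.
> 4. Form the partition $\Pi$ consisting of the singletons in $T$ and, for each frontier node $z$, the nodes inside $z$ at depth $\min\{L,d(z)+k\}$.
> 5. Cut the domain after $x_-$, after $x_+$, and after each right endpoint of $\Pi$ strictly between them. **Return** this partition if it has at most $75L^32^k$ cells. Otherwise return a single cell.

Nodes are never removed from $T$. A false positive therefore only enlarges the output, while a false negative delays progress along the path to $x^*$. The weights ensure that each delaying test costs only a factor of two. This lets all rounds share one error allowance, so no single round needs to be error-free with probability $1-\delta$.

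**Theorem 3.2.** *Algorithm 1 uses $\rho$ rounds and $O((L+\rho m\log L+m\lambda)u)$ users. It returns at most $75L^32^k$ cells, where $k=\lfloor L(6/m)^\rho\rfloor$. With probability at least $1-\delta$, the partition is isolating.*

The proof is in Appendix C. With $m\approx6t$, each round divides the depth of the remaining problem by $t$. After $r-1$ rounds the depth is about $L/t^{r-1}=\sqrt t$, and Lemma 3.1(b) finishes at cost $t\lambda u$. This balance explains the exponent $2/(2r-1)$.

**Theorem 3.3.** *If $t\ge\log^2L$, then $n_r=O((L+t\lambda)u)$.*

The proof is in Appendix D. For any fixed $r$, the condition holds once $B$ is large.

### 3.2 Lower Bound for the Few-Round Case

The next result shows that the coefficient $t$ is necessary. It holds for every $r$, for arbitrary randomizers, and for adaptively chosen round sizes.

**Theorem 3.4.** *For all $r\ge1$, we have $n_r=\Omega(t\lambda u)$.*

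The proof, in Appendix E, hides the answer in nested random windows of scales. A bounded function has total martingale variance at most one across all scales. Each of the first $r-1$ rounds therefore puts only an $O(1/t)$ fraction of its sensitivity on the next window, on average. The last window has about $\sqrt t$ scales. Within it we build two distributions with different quantiles for which the last round loses another factor $(\sqrt t)^2$.

## 4 Many-Round Case

### 4.1 Algorithm for the Many-Round Case

When $t<\log^2L$, the factor $L^3$ in Theorem 3.2 makes the last round too expensive. We instead double $m$, which frees some rounds. We use these to apply Algorithm 1 twice more and then to search the very small domain that remains.

> **Algorithm 2: Locally private walk**
>
> **Input:** domain $[M]$.
>
> 1. Set $x=1$ and $s=\lceil8u(\ln64+\lambda/M)\rceil$.
> 2. For $4M$ rounds:
>    - Estimate $F(x-1)$ and $F(x)$, each by a query on one set with $s$ new users. Label each point *near* if its estimate is within $\alpha/2$ of $q$, and otherwise *below* or *above* as appropriate. The point $0$ is always below.
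>    - If a point is near, cast one vote for such a point. Otherwise, if $x-1$ is below and $x$ is above, vote for $x$.
>    - If no vote was cast, move one step right if $x$ is below and one step left if it is above, staying within $[M]$.
> 3. **Return** a median vote, or $1$ if there are no votes.

**Lemma 4.1.** *Algorithm 2 uses $4M$ rounds and $O((M+\lambda)u)$ users. It returns an accurate point with probability at least $1-\delta$.*

**Theorem 4.2.** *If $t<\log^2L$, then $n_r=O((L+t\lambda)u)$.*

The proofs are in Appendices F and G.

### 4.2 Lower Bound for the Many-Round Case

No amount of sequential interaction removes the term $Lu$. This is due to Aamand et al. (2025), and Appendix H includes the short argument for our conventions. Combining it with the preceding theorems gives our main result.

**Theorem 4.3.** *For all $r\ge1$ and all parameters as in Section 2.2, we have $n_r=\Theta((L+t\lambda)u)$.*

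Unlimited interaction thus needs $\Theta((L+\lambda)u)$ users. A protocol with $r$ rounds can match this exactly when $t\lambda=O(L+\lambda)$. Solving for $r$ gives the following.

**Corollary 4.4.** *Consider protocols with $O((L+\lambda)u)$ users as $B\to\infty$.*

*(a) If $\lambda=\Theta(L^\beta)$ for a fixed $\beta\in[0,1)$, the least possible number of rounds is $\lceil\frac12+\frac1{1-\beta}\rceil$.*

*(b) If $\delta\le1/B$, then $\Theta(\log\log B)$ rounds are necessary and sufficient.*

## 5 Conclusion

We determined the sample complexity of locally private quantile estimation, up to universal constants, for every number of rounds and every confidence level. After the second round, interaction improves only the cost of high confidence.

Several questions remain. Our constants are large, especially in Theorem 4.2, and a direct implementation takes time polynomial in $B$ rather than in $\log B$. We have also assumed independent samples, $\epsilon\le1$, and one report per user. It would be interesting to know how the trade-off changes for large $\epsilon$, or when users may report repeatedly.

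# Appendix

## A Proof of Lemma 2.3

Independence of the signs gives $\mathbb E[\sigma_i(v)Y_i]=\kappa P(v)$. These terms lie in $[-1,1]$ and are independent across users. Part (a) follows from Hoeffding's lemma.

For (b), fix $V\subseteq A$ with $|V|=h$, and fix $b\in\{\pm1\}^V$. Let $Z_i=Y_i\sum_{v\in V}b_v\sigma_i(v)$, and let $Z_i'$ be an independent copy. Note that $|Z_i|$ is the absolute value of a sum of $h$ independent uniform signs. By Jensen's inequality, symmetry and convexity of $\cosh$,
$$\mathbb Ee^{\eta(Z_i-\mathbb EZ_i)}\le\mathbb E\cosh(\eta(Z_i-Z_i'))\le\mathbb E\cosh(2\eta Z_i)=\cosh(2\eta)^h\le e^{2\eta^2h}.$$
If all estimates in $V$ are wrong, then $\sum_i(Z_i-\mathbb EZ_i)>\kappa sh\alpha/4$ for some $b$. For each $b$, Chernoff's bound gives probability at most $e^{-sh/(128u)}$. A union bound over the $2^h$ choices of $b$ finishes the proof. ∎

## B Proof of Lemma 3.1

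Use $s$ users at each depth. A dyadic decomposition has at most one node per depth. Hence $\hat F(x)-F(x)$ is sub-Gaussian with variance proxy $L\alpha^2u/s$.

**Uniform error.** By a union bound, the maximum error exceeds $L\alpha$ with probability at most $2^{L+1}e^{-Ls/(2u)}$. This is at most $\delta$ for a suitable $s$ with $Ls=O((L+\lambda)u)$, which proves (a).

**Search.** For (b), start at the root. At an internal node, let $x$ be the last point of its left child. If $|\hat F(x)-q|\le\alpha/2$, output $x$. Otherwise go left if $\hat F(x)>q$, and right if not. On reaching a leaf, output it.

Let $x_\ell$ be the last point of the left child of $v_{\ell-1}$. Suppose that
$$|\hat F(x_\ell)-F(x_\ell)|\le\alpha/2\quad\text{for all }\ell\in[L].\tag{2}$$
At $v_{\ell-1}$, the search then either outputs an accurate point or moves to $v_\ell$. So its output is accurate.

**Error along one path.** Let $e_\ell$ be the error of the estimate for the left child of $v_{\ell-1}$. These errors are independent. Let $b_i=1$ if $v_i$ is a right child, and $b_i=0$ otherwise. Then
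$$\hat F(x_\ell)-F(x_\ell)=\sum_{i<\ell}b_ie_i+e_\ell .$$
Thus (2) holds if all partial sums of $(e_i)$ and of $(b_ie_i)$ are at most $\alpha/6$ in absolute value. By the sub-Gaussian maximal inequality, this fails with probability at most $4e^{-s/(72Lu)}$. Take $s=\lceil72Lu\ln(4/\delta)\rceil$. ∎

## C Proof of Theorem 3.2

Step 2 makes at most $2\rho m$ queries, each with $s=O((g+\log L+\lambda/\rho)u)$ users. Since $\rho mg\le2L$, this and Lemma 3.1(a) give the stated number of users.

Set $p=2e^{-s/(128u)}$. Our choice of $s$ ensures
$$128\Delta\sqrt p\le\delta^{1/\rho}.\tag{3}$$
Given the past, the queries in a round are independent. By Lemma 2.3(b), any $h$ specified tests in that round are all wrong with conditional probability at most $p^h$. Consequently,
$$\mathbb P(\text{at least half of $h$ specified tests are wrong}\mid\text{past})\le(2\sqrt p)^h.\tag{4}$$

**Spacing of the tested depths.** After round 1, every frontier node satisfies
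$$w_z(\ell+g)\le w_z(\ell)/2\qquad\text{for }d(z)\le\ell\le L-g,$$
because $(\ell,\ell+g]$ contains a tested depth. Later updates multiply the weights by nonincreasing functions of $\ell$, so this property persists. All weights are at most one, so $\Phi_z\le2g$ after round 1.

We claim that in every round
$$0\le c_i(z)-c_{i-1}(z)\le g.\tag{5}$$
This is immediate in round 1. In later rounds, the weight beyond $c_{i-1}(z)$ is at most $(m-i+1)\Phi_z/m$. The weight beyond $c_{i-1}(z)+g$ is at most half of this. Since $i\le m-1$, it is at most $(m-i)\Phi_z/m$. The definition of $c_i(z)$ now gives (5).

**Decrease of the total weight.** Consider a round $j\ge2$ and a new frontier node $z'\subseteq z$. Let $y_\ell=w_z([d(z'),\ell])$. The condition $d(z')\le c_i(z)\le\ell$ says that $i$ lies in a certain subinterval of $[0,m]$ of length $my_\ell/\Phi_z$. The interior of that subinterval contains at least $my_\ell/\Phi_z-1$ integers, all between $1$ and $m-1$. Therefore
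$$\Phi_{z'}\le\sum_{\ell\ge d(z')}(y_\ell-y_{\ell-1})\,2^{1-my_\ell/\Phi_z}\le2\int_0^\infty2^{-my/\Phi_z}\,dy\le\frac{3\Phi_z}m .$$
So, whatever the answers, every final frontier node satisfies
$$\Phi_z\le2g(3/m)^{\rho-1}.\tag{6}$$

**Few delays on the path to the quantile.** Let $\ell^*=\max\{\ell:P(v_\ell)>\alpha\}$. Let $a_j$ be the largest $\ell$ with $v_\ell\in T$ after round $j$, with $a_0=0$. If $a_{j-1}\ge\ell^*$, set $U_j=0$. Otherwise, let $c_i$ be the depths chosen in round $j$ for the frontier node $v_{a_{j-1}+1}$, and set
$$U_j=\#\{i\ge1:a_j<c_i\le\ell^*\}.$$

Let $I=\#\{i\ge1:c_i\le\ell^*\}$, which is determined by the past. Let $S_i$ be the number of positive tests minus the number of other tests among $(1,v_{c_1}),\dots,(i,v_{c_i})$. Let $i_0$ be the last maximizer of $S_i$ over $0\le i\le I$.

If $i_0\ge1$, the test $(i_0,v_{c_{i_0}})$ is accepted. Hence $U_j\le I-i_0$ in all cases. At least half of the tests numbered $i_0+1,\dots,I$ are not positive. These tests are wrong, since their nodes have mass above $\alpha$. By (4), for every integer $b\ge1$,
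$$\mathbb P(U_j\ge b\mid\text{past})\le\sum_{h\ge b}(2\sqrt p)^h\le(4\sqrt p)^b .$$
If $\sum_jU_j\ge\rho$, there are nonnegative integers $b_j\le U_j$ with sum $\rho$. There are at most $4^\rho$ such vectors. Successive conditioning and (3) give
$$\mathbb P\Big(\sum_jU_j\ge\rho\Big)\le(16\sqrt p)^\rho\le\delta/8 .$$

**The partition $\Pi$ is isolating.** Suppose that $\sum_jU_j\le\rho-1$. If $a_\rho<\ell^*$, the final frontier node $v_{a_\rho+1}$ gives weight at least $2^{-\sum_jU_j}$ to every depth in $(a_\rho,\ell^*]$. By (6) and $g\le2L/m$,
$$\ell^*-a_\rho\le2^{\rho-1}\cdot2g(3/m)^{\rho-1}\le L(6/m)^\rho .$$
Thus $a_\rho+1+k>\ell^*$, and this also holds if $a_\rho\ge\ell^*$. The cell of $\Pi$ containing $x^*$ is $v_{\min\{L,a_\rho+1+k\}}$. It is a singleton or has mass at most $\alpha$.

**Few nodes near the quantile.** Consider the deterministic interval
$$J=\{x\in[2^L]:|F(x)-q|\le2L\alpha\}.$$
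We show that, with probability at least $1-\delta/8$, at most $37L^3$ nodes of the final $T$ meet $J$. We may assume that $J$ is nonempty.

Call a node *small* if it is contained in $J$ and has mass at most $\alpha/4$. Call a test small if its node is small. Let $D$ be the set of nodes that meet $J$ and are not small. We have $P(J\setminus\{\min J\})\le4L\alpha$. At each depth, $D$ therefore has at most two nodes containing an endpoint of $J$ and at most $16L$ others. Hence $|D|\le(L+1)(16L+2)\le36L^2$.

Call a round *quiet* if it accepts fewer than $\rho$ small tests. Descendants of small nodes are small, so a small node can enter $T$ only through an accepted small test. Each accepted test adds at most $L$ nodes. As long as all rounds are quiet, the number of nodes of $T$ meeting $J$ is therefore at most $36L^2+\rho^2L\le37L^3$.

Condition on a past in which all rounds were quiet. The tests of the next round form a forest, in which the parent of a test is its predecessor in its chain. By (5), each test has at most $2^g$ children. Let $G$ be the subforest of small tests. It is determined by the past, and its roots are of two kinds:

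- Children of tests on nodes of $D$. Each node is tested at most $L$ times in a round, so there are at most $36L^32^g$ of these.
- Tests with index $1$ inside a frontier node that meets $J$. There are at most $74L^3$ such frontier nodes. By (5), each contains at most $2^{g-1}$ members of $A_1$.

So $G$ has at most $\Delta$ roots, and each of its tests has at most $\Delta$ children. It follows that $G$ has at most $(4\Delta)^h$ ancestor-closed subsets of size $h$. Indeed, a depth-first traversal describes such a subset by $2h$ up or down moves and $h$ choices of a root or child.

Let $G_0$ consist of the accepted small tests and their ancestors in $G$. Build $G_0$ by adding these accepted tests one at a time, each with its missing ancestors. Each addition is a final segment of an accepted chain. Hence at least half of the tests in $G_0$ are positive. A positive small test is wrong. If the round is not quiet, then $|G_0|\ge\rho$. By (3) and (4), this has conditional probability at most
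$$\sum_{h\ge\rho}(8\Delta\sqrt p)^h\le2\delta/16^\rho .$$
Summing over the first round that is not quiet gives at most $2\rho\delta/16^\rho\le\delta/8$.

**Conclusion.** With probability at least $1-\delta$, three events hold together: $\Pi$ is isolating, at most $37L^3$ nodes of $T$ meet $J$, and $\max_x|\hat F(x)-F(x)|\le L\alpha$.

By the last event, $x_-<x^*\le x_+$, and all points strictly between $x_-$ and $x_+$ lie in $J$. Every cell of $\Pi$ that meets $J$ is either a singleton in $T$ or lies inside a frontier child of a node of $T$ that meets $J$. There are at most $37L^3\cdot2^{k+1}$ such cells. Step 5 therefore produces at most $74L^32^k+3\le75L^32^k$ cells and returns them. The returned cell containing $x^*$ is a subset of the corresponding cell of $\Pi$, so the output is isolating. ∎

## D Proof of Theorem 3.3

If $r=1$, or if $L$ is below a universal constant, Lemma 3.1(b) suffices. Otherwise $t\le L^{2/3}$, and $t\ge\log^2L$ implies $r\le\log L$.

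Run Algorithm 1 with $\rho=r-1$, $m=\lceil6t\rceil$ and failure probability $\delta/2$. For large $L$,
$$\rho m\log L\le7L^{2/3}\log^2L\le L .$$
So Theorem 3.2 applies, and the reduction uses $O((L+t\lambda)u)$ users. Since $k\le L/t^{r-1}=\sqrt t$, the reduced domain has depth $O(\sqrt t+\log L)=O(\sqrt t)$.

In round $r$, apply Lemma 3.1(b) to the reduced domain with failure probability $\delta/2$. This uses $O(t\lambda u)$ users. By Section 2.2, the right endpoint of the resulting cell is accurate with probability at least $1-\delta$. ∎

## E Proof of Theorem 3.4

Fix an $r$-round protocol with $n$ users that succeeds with probability at least $1-\delta$ on every distribution. Write $\mu f$ for the mean of a function $f$ under $\mu$, and $\mathbf 1_x$ for the point mass at $x$.

**Embedding.** For a distribution $\mu$ on $[B]$, define
$$P[\mu]=(q-4\alpha)\mathbf 1_1+8\alpha\mu+(1-q-4\alpha)\mathbf 1_B .$$
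Every approximate quantile $x$ of $P[\mu]$ satisfies
$$\mu([1,x])\ge3/8\qquad\text{and}\qquad\mu([1,x-1])\le5/8.\tag{7}$$

**Information in one message.** Let $R$ be an $\epsilon$-randomizer, and let $\nu=R(\cdot\mid1)$. The density of $R(\cdot\mid x)$ with respect to $\nu$ lies in $[e^{-\epsilon},e^\epsilon]$. Its value at $y$ can thus be written as $1+(e^\epsilon-1)f_y(x)$ with $|f_y|\le1$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$\mathrm{KL}\big(RP[\mu]\,\|\,RP[\mu']\big)\le\gamma\int(\mu f_y-\mu'f_y)^2\,d\nu(y),\tag{8}$$
where $\gamma=64\alpha^2e^\epsilon(e^\epsilon-1)^2=\Theta(1/u)$. Both $\nu$ and $f_y$ depend only on $R$.

**A random pair of distributions.** Let $H=\lfloor\log_{16}B\rfloor$, $k=\lfloor H^{1/(2r-1)}\rfloor$ and $N=k^{2r-1}$. Since $H\ge\max\{1,L/8\}$, we have $k^2\ge t/256$. Identify the first $16^N$ points of $[B]$ with the strings in $\{0,\dots,15\}^N$, in lexicographic order. Let $\mathsf U(\sigma)$ be the uniform distribution on strings with prefix $\sigma$.

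Set $W_0=\{1,\dots,N\}$. For $j=1,\dots,r-1$, split $W_{j-1}$ into $k^2$ consecutive blocks of equal length, and choose $W_j$ uniformly among them. Let $a_j=\min W_j-1$. The last window $W=W_{r-1}$ has $k$ elements. Independently, choose a uniform string $\theta$. Let $\omega=(\theta,W_1,\dots,W_{r-1})$, and define
$$\mu_\pm=\frac1k\sum_{\ell\in W}\mathsf U(\theta_1,\dots,\theta_{\ell-1},\theta_\ell\pm1),$$
with addition modulo $16$.

The $\ell$-th component of $\mu_+$ lies strictly to the right of $\theta$ unless $\theta_\ell=15$. That of $\mu_-$ lies strictly to the left unless $\theta_\ell=0$. Call $\omega$ *separated* if $\theta_\ell\in\{0,15\}$ for at most a quarter of the $\ell\in W$. By Markov's inequality, this has probability at least $1/2$. For separated $\omega$, (7) shows that every approximate quantile of $P[\mu_+]$ is larger than $\theta$, and every approximate quantile of $P[\mu_-]$ is smaller.

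**A reference experiment.** Let $\mathbb P_\omega^\pm$ be the law of the transcript, including the seed, under $P[\mu_\pm]$. Define
$$\mu_j=\mathsf U(\theta_1,\dots,\theta_{a_j})\quad\text{for }j<r,\qquad\mu_r=\mu_+ .$$
Let $\mathbb Q_\omega$ be the law of the transcript when the users of round $j$ draw their values from $P[\mu_j]$. We assume nothing about the correctness of the protocol under $\mathbb Q_\omega$.

Let $\mathcal G_j=(W_1,\dots,W_j,\theta_1,\dots,\theta_{a_j})$, with $\mathcal G_0$ trivial. In the reference experiment, the law of the transcript before round $j$ depends on $\omega$ only through $\mathcal G_{j-1}$. Given $\mathcal G_{j-1}$, that transcript is therefore independent of the rest of $\omega$.

**Sensitivity of a bounded function.** We claim that for each $j\in[r]$, each fixed $f$ with $|f|\le1$, and either sign,
$$\mathbb E\big[(\mu_jf-\mu_\pm f)^2\mid\mathcal G_{j-1}\big]\le4/k^2.\tag{9}$$

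All expectations in this step are conditional on $\mathcal G_{j-1}$. The digits after position $a_{j-1}$ are then independent and uniform, and they are independent of the later windows. So $M_\ell=\mathsf U(\theta_1,\dots,\theta_\ell)f$, for $\ell\ge a_{j-1}$, is a martingale bounded by one. Setting $e_\ell=\mathbb E(M_\ell-M_{\ell-1})^2$, we have
$$\sum_{\ell>a_{j-1}}e_\ell\le1 .$$
Let $M_\ell^\pm=\mathsf U(\theta_1,\dots,\theta_{\ell-1},\theta_\ell\pm1)f$. Given the digits before position $\ell$, the variables $M_\ell^\pm$ and $M_\ell$ have the same law.

Suppose first that $j<r$, and condition also on all the windows. Since $W\subseteq W_j$, Jensen's inequality bounds the conditional expectation of $(\mu_jf-\mu_\pm f)^2$ by
$$\frac1k\sum_{\ell\in W}\mathbb E(M_\ell^\pm-M_{a_j})^2=\frac1k\sum_{\ell\in W}\mathbb E(M_\ell-M_{a_j})^2\le\sum_{i\in W_j}e_i .$$
Averaging over the $k^2$ disjoint choices of $W_j$ gives at most $1/k^2$.

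Now let $j=r$, so that $W$ is fixed by the conditioning. For the plus sign, the left side of (9) is zero. For the minus sign, write
$$\mu_+f-\mu_-f=\frac1k\sum_{\ell\in W}(M_\ell^+-M_{\ell-1})-\frac1k\sum_{\ell\in W}(M_\ell^--M_{\ell-1}).$$
Each of the two sums consists of martingale differences with second moments $e_\ell$. Each sum therefore has second moment at most one. This proves (9).

**Total information.** By the chain rule, $\mathrm{KL}(\mathbb Q_\omega\|\mathbb P_\omega^\pm)$ is the $\mathbb Q_\omega$-expectation of
$$\sum_{j=1}^r\ \sum_{i\text{ in round }j}\mathrm{KL}\big(R_iP[\mu_j]\,\|\,R_iP[\mu_\pm]\big),$$
where $R_i$ is the randomizer of user $i$.

Average over $\omega$. For round $j$, condition on $\mathcal G_{j-1}$ and on the earlier transcript. This fixes the number of users in the round and their randomizers. It leaves the law of $\omega$ given $\mathcal G_{j-1}$ unchanged. By (8) and (9), each user contributes at most $4\gamma/k^2$. There are at most $n$ users, so
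$$\mathbb E_\omega\big[\mathrm{KL}(\mathbb Q_\omega\|\mathbb P_\omega^+)+\mathrm{KL}(\mathbb Q_\omega\|\mathbb P_\omega^-)\big]\le8\gamma n/k^2 .$$

**Conclusion.** There is a separated $\omega$ for which the two divergences sum to at most $16\gamma n/k^2$. Let $\hat x$ be the output of the protocol. Correctness gives $\mathbb P_\omega^+(\hat x\le\theta)\le\delta$ and $\mathbb P_\omega^-(\hat x>\theta)\le\delta$. One of these two events has probability at least $1/2$ under $\mathbb Q_\omega$. By data processing,
$$\frac{16\gamma n}{k^2}\ge\frac12\ln\frac1{4\delta(1-\delta)}\ge\frac\lambda{10}.$$
The last step uses $4\delta(1-\delta)\le\delta^{1/5}$ for $\delta\le1/4$. Since $k^2\ge t/256$ and $\gamma=\Theta(1/u)$, we obtain $n=\Omega(t\lambda u)$. ∎

## F Proof of Lemma 4.1

The algorithm uses at most $8Ms=O((M+\lambda)u)$ users. Call a round *clean* if both estimates have error at most $\alpha/2$. By Lemma 2.3(a), a round is unclean with conditional probability at most $4e^{-s/(8u)}\le\delta^{1/M}/16$. The probability of at least $M$ unclean rounds is therefore at most $2^{4M}(\delta^{1/M}/16)^M=\delta$.

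Suppose that at most $M-1$ rounds are unclean. In a clean round, a point labelled below is smaller than $x^*$, a point labelled above is at least $x^*$, and a point labelled near is accurate. So a clean round either casts an accurate vote or reduces $|x-x^*|$ by one.

The initial distance is at most $M-1$, and an unclean round increases it by at most one. Hence there are at most $2(M-1)$ clean moves, and at least $4M-3(M-1)>M$ clean votes. A strict majority of the votes is thus accurate. The accurate points form an interval, so the median vote is accurate. ∎

## G Proof of Theorem 4.2

By Lemma 3.1(b), we may assume that $L$ exceeds a universal constant. If $r>\log L$, use only $\lfloor\log L\rfloor$ rounds. This replaces $t\ge1$ by a value at most $4$, so it changes the target bound by at most a constant factor. We may therefore assume $r\le\log L$ and $2<t<\log^2L$. Each of the four stages below is run with failure probability $\delta/4$.

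**First reduction.** Run Algorithm 1 with $m=\lceil12t\rceil$ and $\rho=\lceil\log L/\log(2t)\rceil$. For large $L$ we have $\rho m\log L\le L$, so this uses $O((L+t\lambda)u)$ users. Since $k\le1$, at most $150L^3$ cells remain.

Because $r=\log L/\log t+1/2$, the number of unused rounds is
$$r-\rho\ge\frac{\log L}{\log t\,\log(2t)}-\frac12\ge\frac{\log L}{(1+2\log\log L)^2}-\frac12.\tag{10}$$

**Two further reductions.** Set $L_0=L$. For $i=1,2$, pad the current domain to depth
$$L_i=\max\{128,\lceil\log(150L_{i-1}^3)\rceil\},$$
and run Algorithm 1 with $m=12$ and $\lceil\log L_i\rceil$ rounds. Its input condition holds because $L_i\ge128$. Again $k\le1$, so at most $150L_i^3$ cells remain. Each of these reductions uses $O((L_i+\lambda)u)$ users.

**Conclusion.** The final domain has size $M\le150L_2^3=O((\log\log L)^3)$. Run Algorithm 2 on it. The last three stages together use $O((L+\lambda)u)$ users and at most
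$$\lceil\log L_1\rceil+\lceil\log L_2\rceil+4M=O((\log\log L)^3)$$
rounds. For large $L$, this is less than the right side of (10).

With probability at least $1-\delta$, all three partitions are isolating and the walk returns an accurate index. By Section 2.2, taking right endpoints three times gives an accurate point of the original domain. ∎

## H Proof of Theorem 4.3

Theorems 3.3 and 4.2 give the upper bound, and Theorem 3.4 gives $n_r=\Omega(t\lambda u)$. It remains to show that $n_r=\Omega(Lu)$, for which we follow Aamand et al. (2025).

By (7), the only approximate quantile of $P[\mathbf 1_x]$ is $x$. A successful protocol therefore identifies a uniformly random $x\in[B]$ with probability at least $3/4$. By (8) and the chain rule, the divergence between the transcript laws for any two values of $x$ is at most $4\gamma n$. Fano's inequality gives
$$4\gamma n\ge\tfrac34\ln B-\ln2\ge\tfrac12\ln B,$$
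where the last step uses $B\ge16$. Hence $n=\Omega(Lu)$. ∎
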